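# A short proof of the work bound for exact local queries of pseudo-marginal chains

Claude

*Autonomous unpublished manuscript*

## Summary

A few states of a long Markov chain can often be recovered without simulating the whole trajectory. Xu (2026) gave an executor that does this for pseudo-marginal chains with Gaussian graph priors, and bounded its conditional expected work by a coupling with independent site percolation. We prove the same bound, under the same assumptions, with no coupling. The only probabilistic step is an integral over a single uniform threshold, and the joint law of the unread thresholds is never needed. Correctness of the executor takes one induction. Xu's bounds for paths and bounded-degree graphs then follow from one form of Hölder's inequality, without the assumption of a graph colouring.

*Some key words*: Decision certificate; Deferred decisions; Local query; Pseudo-marginal method.

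## 1. Introduction

In a single-site Metropolis chain on a graph, each decision depends on earlier decisions at neighbouring nodes. Following all these dependencies is costly when every update needs a new likelihood estimate, as in pseudo-marginal sampling (Andrieu & Roberts, 2009). Rough knowledge of the neighbours is often enough to settle a decision. The cost of a local query is then governed by how far the unsettled decisions spread.

Several methods exploit this observation. Feng et al. (2021) settle Metropolis updates from sets of possible neighbour states and bound the lengths of dependency chains. Feng et al. (2025) and Liu et al. (2026) evaluate Glauber updates by backward recursion with a cache. Sums over paths are a standard way to control the spread of information in such dynamics; see Hayes & Sinclair (2007).

Xu (2026) treats pseudo-marginal chains with continuous parameters. Theorem 1 of that paper shows that a recursive executor reproduces the reference chain. The main estimate, Theorem 2, bounds the work remaining after any number of requests, and the later bounds on the executor's work rest on it. Its proof, the only earlier one we know, constructs an auxiliary percolation model. An induction over the adaptive order of revelation gives the joint conditional law of the unread thresholds. These are exposed again in schedule order and rotated modulo one by random shifts. A second conditioning argument shows that the rotated variables are independent. They define independent open nodes, which are then shown to dominate the recursion.

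We show that this entire construction can be omitted. Whatever the executor does before reading a threshold does not depend on that threshold. Hence, once a node has been reached, each of its updates avoids calling a neighbour with probability at least $e^{-\omega_t}$, where $\omega_t$ bounds the uncertainty in the log acceptance ratio. Multiplying these factors gives Xu's bound exactly. This is an instance of the principle of deferred decisions (Motwani & Raghavan, 1995, §3.5). From Xu's proof we keep the tracing of each node to its first caller and an elementary exponential inequality.

The model, algorithm and statements below are Xu's, and theorems and corollaries carry their original numbers. The new argument is in §4.1. We also prove Theorem 1 and the later work bounds, so that no result of Xu (2026) is assumed.

## 2. Reference chains and requests

Let $G=(V,E)$ be a finite graph with $V=\{1,\ldots,n\}$, and let $\mathcal N_j$ be the set of neighbours of $j$. The prior density of $\theta\in\mathbb R^n$ is proportional to
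$$
\exp\Big\{-\tfrac12\sum_j a_j\theta_j^2-\tfrac12\sum_{\{j,k\}\in E}w_{jk}(\theta_j-\theta_k)^2\Big\},\qquad a_j,w_{jk}>0 .
$$
A *record* at a node consists of a parameter, an auxiliary variable and a finite nonnegative likelihood estimate. Initial records with positive estimates and a schedule $j_1,\ldots,j_T\in V$ are given. Write $R_j^{(t)}$ for the record at $j$ after $t$ updates and $\theta_j^{(t)}$ for its parameter. Let $p_k(t)$ be the last update of $k$ strictly before $t$, or zero if there is none.

The random inputs are the proposal inputs $F$ and the thresholds $U_1,\ldots,U_T$. The thresholds are uniform on $(0,1]$, and $F,U_1,\ldots,U_T$ are independent.

At update $t$, with $j=j_t$, the old record and $F$ determine a candidate record. Let $x,\vartheta$ be the old and candidate parameters, and $\widehat\ell,\widehat\ell'$ their likelihood estimates. The proposal is either a random walk, $\vartheta=x+\delta_t$, or an independent proposal, $\vartheta=\eta_t$, with $\delta_t$ or $\eta_t$ given by $F$. Its density $q_j$ is positive and finite.

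If $\widehat\ell'=0$, the candidate is rejected. Otherwise it replaces the old record exactly when $\log U_t<\min(0,\Lambda_t)$, where $\Lambda_t$ is the log Metropolis–Hastings ratio
$$
\Lambda_t=\log\frac{\widehat\ell'\,q_j(\vartheta,x)}{\widehat\ell\,q_j(x,\vartheta)}
-\tfrac12\Big(a_j+\sum_{k\in\mathcal N_j}w_{jk}\Big)(\vartheta^2-x^2)
+(\vartheta-x)\sum_{k\in\mathcal N_j}w_{jk}z_k \tag{1}
$$
and $z_k=\theta_k^{(p_k(t))}$. This defines the *reference chain*.

An ordered set $Q\subseteq V\times\{0,\ldots,T\}$ of requests is fixed in advance. Request $(j,\tau)$ asks for $R_j^{(\tau)}$. Costs are additive, and the incremental work $W_{\rm inc}(Q)$ comprises all work other than preparation and output.

## 3. Certificate execution

### 3.1. Nested ranges and certificates

For $\sigma\le\tau$, start from $x_0=\theta_k^{(\sigma)}$ and apply every possible pattern of acceptances and rejections to the updates of $k$ in $(\sigma,\tau]$. Let $H_k(\sigma,\tau)$ be the smallest interval containing the resulting parameters. For the two proposal types, it is
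$$
\Big[x_0+\sum_t\min(0,\delta_t),\ x_0+\sum_t\max(0,\delta_t)\Big]
\quad\text{or}\quad \operatorname{conv}\big(\{x_0\}\cup\{\eta_t\}_t\big),
$$
where $t$ runs over those updates. The reference chain follows one of the patterns, so
$$
\{\theta_k^{(\tau)}\}=H_k(\tau,\tau)\subseteq H_k(\sigma',\tau)\subseteq H_k(\sigma,\tau),\qquad \sigma\le\sigma'\le\tau. \tag{2}
$$

The executor keeps a cache of records. At update $t$, let $\sigma_k$ be the time of the latest cached record of $k$ not after $p_k(t)$, and compute $H_k=H_k(\sigma_k,p_k(t))$ from that record. Let $\underline\Lambda_t$ and $\overline\Lambda_t$ be the minimum and maximum of (1) over $z_k\in H_k$, $k\in\mathcal N_j$. Their difference is the *width*
$$
\overline\Lambda_t-\underline\Lambda_t=|\vartheta-x|\sum_{k\in\mathcal N_j}w_{jk}\,|H_k|. \tag{3}
$$
The certificate test accepts if $\log U_t<\min(0,\underline\Lambda_t)$ and rejects if $\log U_t\ge\min(0,\overline\Lambda_t)$. It is *undecided* if
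$$
\min(0,\underline\Lambda_t)\le\log U_t<\min(0,\overline\Lambda_t). \tag{4}
$$

### 3.2. The executor and its correctness

**Algorithm 1** (Xu, 2026). Cache the initial records. For each $(j,\tau)\in Q$ in order, run the following procedure, Resolve$(j,\tau)$.

1. Let $t$ be the last update of $j$ not after $\tau$, or zero if there is none. If $(j,t)$ is cached, return its record.
2. Obtain the old record from Resolve$(j,p_j(t))$. Generate and evaluate the candidate.
3. Reject if the candidate estimate is zero. Otherwise apply the test. While it is undecided, *call a neighbour*: run Resolve$(k,p_k(t))$ for a neighbour $k$ whose record at $p_k(t)$ is uncached, and test again. Among such neighbours, take the one with the widest range, and then the smallest index.
4. Cache under $(j,t)$ the candidate if it was accepted and the old record otherwise. Return this record.

Throughout, arithmetic is exact and each candidate takes finite time to generate and evaluate. The executor shares its initial records, schedule and random inputs with the reference chain.

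**Theorem 1.** *For every ordered request set and every value of the random inputs, Algorithm 1 halts and returns the requested reference records. All cached records equal their reference records in every component. No candidate is evaluated twice.*

*Proof.* Call a cache correct if it contains the initial records and only reference records. We prove the following by induction on the time $t$ in step 1. A call started from a correct cache halts and leaves a correct cache containing $(j,t)$. It evaluates once each the candidates of the updates that it adds, and no others, and it adds no update later than $t$.

This is clear if $(j,t)$ is cached. Otherwise the claim holds for all subcalls, since their times are smaller. Step 2 therefore produces the reference old and candidate records. The loop ends, because each pass caches a missing neighbour record and (4) is impossible when none is missing. By (2), $\underline\Lambda_t\le\Lambda_t\le\overline\Lambda_t$, so the decision is the reference decision. The subcalls add disjoint sets of updates earlier than $t$, and the call itself evaluates and adds only $t$. This proves the claim, which we apply to the requests in turn. $\square$

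Statistical outputs computed from these records and from shared additional inputs therefore also agree.

## 4. Work bounds

### 4.1. The conditional bound

Fix $0\le s\le|Q|$, and call the moment when $s$ requests have been completed the *boundary*. A threshold is *read* when it is first used in a test. Let $\mathcal G_s$ be generated by $F$ and the ordered indices and values of the thresholds read before the boundary. It determines the run so far, including the cache $\mathcal C_s$.

For each update $t$ outside $\mathcal C_s$, let $\omega_t$ be a finite, nonnegative, $\mathcal G_s$-measurable bound on the width (3), computed from $\mathcal C_s$ with the reference old and candidate records. The bound must hold whenever the candidate estimate is positive. Put $\omega_t=0$ for updates in $\mathcal C_s$.

Let $V_s$ be the set of nodes with an update outside $\mathcal C_s$. Let $\mathcal Q_s\subseteq V_s$ be the set of nodes with a remaining request whose record is outside $\mathcal C_s$. Write $\Gamma_s(i,j)$ for the set of self-avoiding paths from $i$ to $j$ within $V_s$, including the one-node path if $i=j$. Define
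$$
\pi_v=1-\exp\Big(-\sum_{t:\,j_t=v}\omega_t\Big),\qquad
h_j=\min\Big\{1,\ \sum_{i\in\mathcal Q_s}\ \sum_{\gamma\in\Gamma_s(i,j)}\ \prod_{v\in\gamma\setminus\{j\}}\pi_v\Big\}.
$$

Let $W_s$ be all work after the boundary, including output. Let $I_j$ indicate that a record at $j$ is cached after the boundary, and let $J_j$ indicate that separately charged input or range generation takes place at $j$.

**Theorem 2.** *Let $b_s,c_j,g_j$ be finite nonnegative cost bounds and $\mathcal D_s$ a directed relation on $V_s$, all $\mathcal G_s$-measurable. Suppose that*
$$
J_j\le I_j+\sum_{i:(i,j)\in\mathcal D_s}I_i,\qquad
W_s\le b_s+\sum_{j\in V_s}(c_jI_j+g_jJ_j). \tag{5}
$$
*With $h_j^+=\min\{1,h_j+\sum_{i:(i,j)\in\mathcal D_s}h_i\}$, we have almost surely*
$$
\operatorname{pr}(I_j=1\mid\mathcal G_s)\le h_j,\qquad
\mathrm E(W_s\mid\mathcal G_s)\le b_s+\sum_{j\in V_s}(c_jh_j+g_jh_j^+). \tag{6}
$$

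Write $\operatorname{pr}_s$ for probability given $\mathcal G_s$. Let $M_t$ be the event that $U_t$ is read after the boundary, and $K_t$ the event that update $t$ calls a neighbour after the boundary. No call is in progress at the boundary, so $K_t\subseteq M_t$. Say that an event is *known at $t$* if, on $M_t$, its occurrence is determined by $F$ and the run before $U_t$ is read. Every event in $\mathcal G_s$ is known at $t$.

**Lemma 1.** *If $S$ is known at $t$, then $\operatorname{pr}_s(S\setminus K_t)\ge e^{-\omega_t}\operatorname{pr}_s(S)$.*

*Proof.* Take $Z\in\mathcal G_s$, and fix $F$ and all thresholds except $U_t$. The run does not depend on $U_t$ until it reads $U_t$. Hence the occurrence of $Z\cap S\cap M_t$ is now fixed. If this event occurs, then $\omega_t$ and the endpoints $a\le b\le0$ of (4) in the first test of update $t$ are also fixed. The cache contains $\mathcal C_s$, so $b-a\le\omega_t$ by (2) and (3). The event $K_t$ requires $U_t\in[e^a,e^b)$, an interval of length $e^b(1-e^{a-b})\le1-e^{-\omega_t}$. Integrating over $U_t$ and then over the other inputs gives
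$$
\operatorname{pr}(Z\cap S\cap K_t)\le \mathrm E\{\mathbf 1_{Z\cap S}\,(1-e^{-\omega_t})\}.
$$
Since $Z$ is arbitrary, $\operatorname{pr}_s(S\cap K_t)\le(1-e^{-\omega_t})\operatorname{pr}_s(S)$. $\square$

*Proof of Theorem 2.* Give node $j$ a *route* at the first call after the boundary that asks for an uncached record of $j$. If that call is a request, the route is $(j)$. Otherwise it comes from a neighbour, which already has a route, and we append $j$ to that route. Thus $I_j=1$ exactly when $j$ receives a route. The nodes on a route received their routes in succession, so the route of $j$ lies in $\Gamma_s(i,j)$ for some $i\in\mathcal Q_s$.

Fix a self-avoiding path $\gamma$ in $G$ with last node $v$, and let $A_\gamma$ be the event that $v$ receives route $\gamma$. Let $t_1<\cdots<t_m$ be the scheduled updates of $v$, and set
$$
S_0=A_\gamma,\qquad S_r=S_{r-1}\setminus K_{t_r}\quad(r=1,\ldots,m).
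$$
If $U_{t_r}$ is read after the boundary, then by that moment $v$ has its route and, by step 2, the updates $t_1,\ldots,t_{r-1}$ are finished. So $S_{r-1}$ is known at $t_r$. Applying Lemma 1 for $r=1,\ldots,m$ gives
$$
\operatorname{pr}_s(S_m)\ge(1-\pi_v)\operatorname{pr}_s(A_\gamma).
$$
On $S_m$, node $v$ calls no neighbour after the boundary, so its route is not extended. For any one-node extension $\gamma'$ of $\gamma$, therefore,
$$
\operatorname{pr}_s(A_{\gamma'})\le\operatorname{pr}_s(A_\gamma\setminus S_m)\le\pi_v\operatorname{pr}_s(A_\gamma).
$$

It follows that $\operatorname{pr}_s(A_\gamma)\le\prod_{v\in\gamma\setminus\{j\}}\pi_v$ for every path $\gamma$ ending at $j$. Summing over the possible routes of $j$, which form a $\mathcal G_s$-measurable set, proves the first bound in (6). Conditional expectations in (5) now give $\operatorname{pr}_s(J_j=1)\le h_j^+$ and the second bound. $\square$

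### 4.2. Bounded-degree graphs

The remaining results apply (6) with $s=0$, where $\mathcal G_0$ is generated by $F$. From now on, $a_j=1$ and each node has at most $L$ updates. The candidate parameters $Y_{j1},\ldots,Y_{jL}$ are independent standard Gaussian variables. The blocks $F_j$ of proposal inputs at the nodes, padded to length $L$, are independent and identically distributed.

The incremental work of generating and evaluating the candidates at $j$ is at most $C(F_j)$, for a common nonnegative function $C$ with $c=\mathrm E\{C(F_j)\}<\infty$. Arithmetic, indexed access and amortized cache operations on fixed-size records have unit cost. Write $\|f\|_D=\{\mathrm E(f^D)\}^{1/D}$.

Suppose that degrees are at most $\Delta$, where $\Delta\ge2$, and that $w_{jk}\le w$ and $|\theta_j^{(0)}|\le B$. Random inputs and per-node update indices are charged to preparation. Let $D$ be an integer with $D\ge1+|\mathcal N_j|$ for all $j$. Put $X_j=2(B+\max_\ell|Y_{j\ell}|)$ and
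$$
q_D(w)=\big\|1-\exp\{-wLX_0'(X_1'+\cdots+X_\Delta')\}\big\|_D,
$$
where $X_0',\ldots,X_\Delta'$ are independent copies of $X_j$.

**Corollary 1.** *If $(\Delta-1)q_D(w)<1$, then $\mathrm E\{W_{\rm inc}(Q)\}\le\kappa|Q|$ for a finite $\kappa$ depending only on $\Delta,D,L,B,w,c$ and the operation costs.*

Xu assumes a colouring with $D$ colours in which nodes within distance two differ. This implies our condition on $D$. Here $D=\Delta+1$ is always allowed, whereas the general choice given there is $\Delta^2+1$. Since $q_D(w)$ is nondecreasing in $D$, the smaller choice is preferable. The proof is in Supplementary Material, §S2.

### 4.3. Blocks on paths

Let $G$ be the path $1,\ldots,n$, with common edge weight $0<w<\infty$ and zero initial parameters. Update node $n$ for $L$ consecutive steps, then node $n-1$, and so on. Take $Q=\{(1,nL)\}$. Xu's block procedure is Algorithm 1 on this schedule, with each input block generated when first needed. Its management charges are listed in Supplementary Material, §S3, and $C$ bounds the remaining candidate work.

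With $Y_{j0}=0$, define
$$
\psi(F_j,F_{j+1})=1-\exp\Big\{-w\Big(\max_{0\le\ell\le L}Y_{j+1,\ell}-\min_{0\le\ell\le L}Y_{j+1,\ell}\Big)\sum_{\ell=1}^L\max_{0\le i<\ell}|Y_{j\ell}-Y_{ji}|\Big\}.
$$
For two independent blocks $F_1,F_2$, put
$$
\rho=\|\psi(F_1,F_2)\|_2,\qquad
\delta=\mathrm E\{C(F_2)\psi(F_1,F_2)\},\qquad
\varepsilon=\mathrm E\{C(F_2)\psi(F_1,F_2)^2\}.
$$
Since $\psi<1$, we have $\rho<1$.

**Theorem 3.** *The number $N$ of resolved blocks satisfies $\operatorname{pr}(N\ge h+1)\le\rho^h$ for all integers $h\ge0$, and $\mathrm E(N)\le(1-\rho)^{-1}$. Moreover, for every $n$,*
$$
\mathrm E\{W_{\rm inc}(Q)\}\le c+\delta+\frac{\rho(c\varepsilon)^{1/2}}{1-\rho}+24L\Big(1+\frac1{1-\rho}\Big).
$$

The proof uses the same product inequality as that of Corollary 1, with exponent two; see Supplementary Material, §S3.

### 4.4. Pointwise evaluation

The pointwise evaluator differs from Algorithm 1 only in step 3. Whenever the candidate estimate is positive and $\vartheta\ne x$, it resolves every neighbour record before deciding.

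**Corollary 2.** *Let all candidate estimates be positive almost surely. Consider either the paths of Theorem 3, or rectangular four-neighbour grids satisfying Corollary 1 with $L$ row-by-row scans and $Q=\{(n,nL)\}$. Keep all parameters of the relevant bound fixed as $n$ grows. Both evaluators return the reference record. The pointwise evaluator makes $nL$ likelihood evaluations almost surely and has expected incremental work $\Theta(nL)$. The expected incremental work of certificate execution is bounded in $n$.*

For completeness, Supplementary Material, §S4, gives Xu's count of the pointwise evaluations.

## 5. Discussion

The product of the $\pi_v$ along a path suggests a model with independent nodes. Xu's coupling supplies such a model, and so gives a stochastic domination that goes beyond the statement of Theorem 2. We do not reprove that domination, and none of the work bounds needs it. Each node on a route is reached before it reads any new threshold, so the factors already multiply in the order of execution.

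This order also permits a weaker hypothesis. Lemma 1 uses $\omega_t$ only to bound the width of the first test actually made at update $t$. Any nonnegative $\mathcal G_s$-measurable bound on that width will serve, including one that exploits records cached after the boundary.

## Supplementary material

These sections prove the results of §§4.2–4.4. They are not used in Theorems 1 and 2.

### S1. A product inequality

The following case of the inequality of Finner (1992) replaces both the colour classes and the grouping of odd and even edges in Xu (2026). The remaining steps in §§S2–S4 follow that paper.

**Lemma S1.** *Let $f_1,\ldots,f_m$ be nonnegative functions of independent variables $F_1,\ldots,F_n$. If each variable is an argument of at most $D$ of the functions, then $\mathrm E(\prod_if_i)\le\prod_i\|f_i\|_D$.*

*Proof.* Let $\mathrm E_n$ denote integration over $F_n$ alone. Apply Hölder's inequality to the factors involving $F_n$, adding constant factors one to make $D$ in all. This bounds $\mathrm E_n(\prod_if_i)$ by the product in which each such $f_i$ is replaced by $\{\mathrm E_n(f_i^D)\}^{1/D}$. The replacement preserves $\|f_i\|_D$, removes $F_n$ and adds no argument. Repeat for $F_{n-1},\ldots,F_1$. $\square$

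### S2. Bounded-degree graphs

*Proof of Corollary 1.* In (3), $|\vartheta-x|\le X_j$ and $|H_k|\le X_k$. Taking $\omega_t=wX_j\sum_{k\in\mathcal N_j}X_k$ for $j=j_t$ gives
$$
\pi_v\le f_v:=1-\exp\Big(-wLX_v\sum_{k\in\mathcal N_v}X_k\Big),\qquad \|f_v\|_D\le q:=q_D(w)<1.
$$
Each input block is an argument of at most $D$ of the $f_v$.

An update makes at most $\Delta+1$ tests, and each test inspects at most $L+1$ entries per neighbour. Hence
$$
W_{\rm inc}(Q)\le\kappa_0|Q|+\sum_j\{\kappa_0+C(F_j)\}I_j,
$$
where $\kappa_0$ depends only on $\Delta$, $L$ and the operation costs.

Consider a self-avoiding path $\gamma$ with $\ell$ edges and last node $j$. In $\prod_{v\in\gamma\setminus\{j\}}f_v$, replace by one the at most $\Delta$ factors with $v\in\mathcal N_j$. The remaining product is independent of $F_j$, so Lemma S1 gives
$$
\mathrm E\Big[\{\kappa_0+C(F_j)\}\prod_{v\in\gamma\setminus\{j\}}\pi_v\Big]\le(\kappa_0+c)\,q^{\max(\ell-\Delta,0)}.
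$$
Each of the at most $|Q|$ requested nodes starts at most $\Delta(\Delta-1)^{\ell-1}$ such paths for $\ell\ge1$. By the first bound in (6), we may take
$$
\kappa=\kappa_0+(\kappa_0+c)\Big\{1+\sum_{\ell\ge1}\Delta(\Delta-1)^{\ell-1}q^{\max(\ell-\Delta,0)}\Big\},
$$
which is finite because $(\Delta-1)q<1$. $\square$

### S3. Paths

Xu's cost model charges management as follows.

- Each resolved update costs at most seven units: scheduling, block lookup, dispatch, threshold read, first test, commit and rejection handling.
- Each resolved block costs at most seven more: two for scheduling, three for the stack, one lookup and one repeated test. There is at most one repeat, because a single call caches the right neighbour.
- Each generated input block costs $3L+1$ units: $2L$ draws and $L+1$ range visits.

*Proof of Theorem 3.* An update of $j$ needs the initial record of $j-1$ and the final record of $j+1$, when these nodes exist. The resolved blocks are therefore $1,\ldots,N$. For the $\ell$th update of $j<n$, we have $|\vartheta-x|\le\max_{0\le i<\ell}|Y_{j\ell}-Y_{ji}|$, and the initial range at $j+1$ is spanned by $Y_{j+1,0},\ldots,Y_{j+1,L}$. By (3), we may choose the $\omega_t$ so that $\pi_j=\psi(F_j,F_{j+1})$.

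There is only one self-avoiding path from $1$ to $h+1$. Thus (6) gives
$$
\operatorname{pr}(N\ge h+1\mid F)\le\pi_1\cdots\pi_h\qquad(0\le h<n),
$$
and the probability is zero for $h\ge n$. Lemma S1 with $D=2$ yields the tail bound. Summing over $h$ bounds $\mathrm E(N)$.

The expected candidate work at node $h+1$ is at most $\mathrm E\{C(F_{h+1})\pi_1\cdots\pi_h\}$. This equals $c$ for $h=0$ and $\delta$ for $h=1$. For $h\ge2$, apply Lemma S1 with $D=2$ to
$$
\pi_1,\ \ldots,\ \pi_{h-1},\quad \pi_h\,C(F_{h+1})^{1/2},\quad C(F_{h+1})^{1/2}.
$$
The resulting bound is $\rho^{h-1}(c\varepsilon)^{1/2}$, whose sum over $h\ge2$ is $\rho(c\varepsilon)^{1/2}/(1-\rho)$.

No input block beyond node $N+1$ is generated. Management therefore costs at most
$$
7(L+1)N+(3L+1)(N+1)\le24L(N+1).
$$
Taking expectations completes the proof. $\square$

### S4. Pointwise evaluation

*Proof of Corollary 2.* The induction for Theorem 1 also applies to the pointwise evaluator. Almost surely $\vartheta\ne x$ at every update, so this evaluator always obtains all neighbour records.

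On the path, the last update of $j<n$ needs the last update of $j+1$. On the grid, the last update of a node needs those of the nodes immediately above it and to its left. In both families, the request therefore reaches the last update of every node, and step 2 reaches all earlier updates. Each of the $nL$ candidates is evaluated exactly once.

The work lies between $nL$ and $\sum_jC(F_j)+O(nL)$, so its mean is $\Theta(nL)$. Theorem 3 and Corollary 1, with $|Q|=1$, bound the work of certificate execution. $\square$
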